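# Learning Linear Systems under Finitely White Noise: The Exact Window for Identification from a Single Trajectory

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many lags of whiteness the noise needs for a linear system to be learnable from one trajectory. The noise is an arbitrary sequence in which $k$ consecutive vectors have empirical covariance within $\varepsilon$ of the identity. Ordinary least squares is then biased in general for every fixed $k$. We show that the class of stable controllable systems with state dimension $d$ and noise dimension $r$ is identifiable if and only if
$$k\ \ge\ \max\{2(d-r)+3,\ d+2-\lfloor r/2\rfloor\}.$$
At this window, least squares constrained to have white residuals has error $\mathcal O(\varepsilon)$, however slowly the system mixes. For $k=2d+1$, a semidefinite relaxation suffices and also covers marginally stable systems. It attains the optimal rate $\varepsilon^{1/(2J)}$, where $J$ is the size of the largest Jordan block on the unit circle. Finally, we find the exact window for vector autoregressions of any order, and a window for models with exogenous inputs that does not depend on the number of inputs.

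## 1 Introduction

Guarantees for system identification usually assume that the noise is uncorrelated at every lag. In practice, whiteness is checked at finitely many lags, and it often fails at longer ones. Recycle streams, echoes and seasonal loads all produce disturbances that return after a delay.

Yang and Shin (2026) recently reduced the analysis of ordinary least squares (OLS) to a finite check of this kind. They stack $k$ consecutive noise vectors and assume that the empirical covariance of the stack is within $\varepsilon$ of its mean. They then bound the error after $T$ steps by $\mathcal O(\varepsilon+T^{-1/2})$. Their window $k$ is a mixing time: it exceeds $\log T/\log(1/\alpha)$, where $\alpha$ is the decay rate of the system. It grows with the sample size and diverges at marginal stability.

This growth is unavoidable for OLS (Remark 1), but it need not be a property of the data. We therefore ask: *Over how long a window must the noise be white for the trajectory to determine the system?*

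**Contributions.** The answer depends only on the two dimensions, and Theorem 1 gives it exactly. It is $2d+1$ for scalar noise and $\lceil d/2\rceil+2$ for noise of full rank. The second value is not what a parameter count suggests, since one lag already gives $d^2$ equations for $d^2$ unknowns. The upper bound comes from a deterministic lemma that uses no independence and no distributional assumption.

Theorem 2 gives a convex estimator with explicit constants. Its window is less than four times the optimal one, and it applies to marginally stable systems. Proposition 1 shows that its rate cannot be improved on any fixed window. We deduce rates for heavy-tailed noise with delayed correlations, for which OLS is inconsistent. Theorem 3 treats autoregressive models with exogenous inputs (ARX).

**Related Work.** The standard finite-sample analyses assume independent or martingale-difference noise (Simchowitz et al., 2018; Sarkar and Rakhlin, 2019; Zhou and Tu, 2026). So does recent work under weak moment conditions (Liu et al., 2026). Instrumental variables allow colored noise when its correlations vanish at *long* lags, or when an exogenous input is available (Söderström and Stoica, 1983). Simchowitz et al. (2019) allow adversarial noise by injecting an independent Gaussian input.

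Describing white noise deterministically through its sample autocorrelations goes back to Paganini (1996). Venkatesh and Dahleh (1997) use related noise sets for identification. It is also known that finitely many residual correlations can single out the true parameter when the true noise is white at all lags (Campi and Weyer, 2005; see also Åström and Söderström, 1974). In our setting the longer lags are unknown and arbitrary. The closest analogue of our threshold is the lemma of Willems et al. (2005), which gives a sufficient order of excitation for a *measured* input. We know of no earlier threshold for unmeasured noise.

Several of our tools are borrowed. Quadratic whiteness restrictions appear in dynamic panels (Ahn and Schmidt, 1995) and image restoration (Lanza et al., 2013). Filtering by an annihilating polynomial is used by Hazan et al. (2018) and Simchowitz et al. (2019). Observability indices (Kailath, 1980) and Shor's relaxation (Vandenberghe and Boyd, 1996) are classical.

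The closest guarantees compare as follows.

- Simchowitz et al. (2018): OLS; marginally stable system; noise white at all lags.
- Simchowitz et al. (2019): prefiltered least squares; marginally stable system; adversarial noise; measured input white at all lags.
- Yang and Shin (2026): OLS; stable system; window $k>\log_{1/\alpha}T$; error $\mathcal O(\varepsilon+T^{-1/2})$.
- **This work**: constrained least squares; smallest possible window and error $\mathcal O(\varepsilon)$ for stable systems; window $2d+1$ and error $\mathcal O(\varepsilon^{1/(2J)})$ for marginally stable systems.

**Organization.** Section 2 defines the model and the estimator. Section 3 states the unifying lemma, and Section 4 the main results. Section 5 treats ARX models, and Section 6 lists open problems. The proofs are in Appendices A–E.

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\rho(\cdot)$ for the spectral radius, and $x_+=\max(x,0)$. For a Laurent series $F(\zeta)$ with real matrix coefficients, $[F]_j$ is the coefficient of $\zeta^j$ and $F^*(\zeta)=F(1/\zeta)^\top$. A series acts on sequences by $(Fx)_t=\sum_j[F]_jx_{t-j}$. For a scalar polynomial $\chi$, $\|\chi\|$ is the norm of its coefficient vector.

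## 2 Problem Formulation

We observe one trajectory of
$$z_t=\Theta z_{t-1}+\Psi\xi_t,\qquad t=0,1,\dots,T,\tag{1}$$
where $\Theta\in\mathbb R^{d\times d}$ and $\Psi\in\mathbb R^{d\times r}$ are unknown. All signals vanish for $t<0$. Put $\Sigma=\Psi\Psi^\top$ and $\sigma=\|\Psi\|_F$. For a sequence $x$ and a window $k$, define
$$Q_k(x)=\frac1T\sum_{t=1}^T\boldsymbol x_t\boldsymbol x_t^\top,\qquad \boldsymbol x_t=(x_t,x_{t-1},\dots,x_{t-k+1}),$$
where the vectors are stacked in one column.

A candidate $\widetilde\Theta$ has residuals $\widetilde w_t=z_t-\widetilde\Theta z_{t-1}$. Our estimator chooses the smallest residuals among those that are white up to a tolerance $\tau$:
$$(\widehat\Theta,\widehat S)\in\arg\min_{\widetilde\Theta,\ S\succeq0}\big\{\operatorname{tr}S\ :\ \|Q_k(\widetilde w)-I_k\otimes S\|\le\tau\big\}.\tag{2}$$
For $k=1$ and $\tau=0$ this is OLS. The minimum is attained whenever the problem is feasible, because only the restriction of $\widetilde\Theta$ to the span of $z_0,\dots,z_{T-1}$ matters, and that restriction is bounded on sublevel sets.

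**Generality of the Formulation.** The noise may be deterministic, periodic, or chosen by an adversary who knows the system. Higher-order models and models with inputs reduce to (1), as described in Section 5.

## 3 Unifying Lemma for Fixed Windows

Let $\mathcal C_s=[\Psi\ \ \Theta\Psi\ \cdots\ \Theta^{s-1}\Psi]$ and $r_s=\operatorname{rank}\mathcal C_s$. Let $m\le d$ be the degree of the minimal polynomial of $\Theta$.

**Assumption 1.**

- (a) **Noise dimension:** $\Psi$ has rank $r$. Its smallest singular value is $\underline\sigma$.
- (b) **Persistent excitation:** $r_s=d$ for some $s$. The least such $s$ is $\overline t_c$, and $\beta^2=\lambda_{\min}(\mathcal C_{\overline t_c}\mathcal C_{\overline t_c}^\top)$.
- (c) **Stability:** $\rho(\Theta)<1$.

**Assumption 2 (Whiteness on a window).** $\|Q_k(\xi)-I\|\le\varepsilon$, where $\varepsilon>0$.

Up to normalization and a term $k/T$ from zero padding, this is the event in Assumption 2 of Yang and Shin (2026). We always take $\tau=\sigma^2\varepsilon$. Then $(\Theta,\Sigma)$ is feasible in (2), so $\operatorname{tr}\widehat S\le\sigma^2$. A user needs only an upper bound on $\sigma^2\varepsilon$, since Assumption 2 remains true when $\varepsilon$ is increased.

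**Lemma 1.** *Suppose that Assumption 1 holds, and that for every integer $\nu$ with $k/2\le\nu\le m$ there is an integer $s\ge1$ such that*
$$\min\{\nu-s,\ 2k-3s-\nu\}>d-r_s.\tag{3}$$
*Then there is a constant $C=C(\Theta,\Psi,k)$ with the following property. For every $T$, and every noise sequence satisfying Assumption 2 with $\varepsilon\le1/C$ and $\max_t\|\xi_t\|^2\le T/C$, every solution of (2) satisfies*
$$\|\widehat\Theta-\Theta\|\le C\varepsilon .$$

Condition (3) involves neither $T$ nor the stability margin, and it is vacuous when $k\ge2m+1$. The bound on $\max_t\|\xi_t\|$ only prevents a single sample from carrying a fixed share of the noise energy.

The proof is in Appendix A. Its idea is that the residuals of two models are linked by finite linear recursions. If all these recursions have order less than $k/2$, then whiteness on the window is as informative as whiteness at all lags. A longer recursion is still partly constrained, because its middle terms lie within $k-1$ steps of both of its ends. A dimension count shows that under (3) these constraints leave no room for a long recursion.

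## 4 Exact Window and Error Bounds

Call an infinite sequence $\xi$ *$k$-white* if $Q_k(\xi)\to I$ as $T\to\infty$. A window $k$ *identifies* a class of systems if no trajectory is generated by two members with different $\Theta$, each driven by a $k$-white noise. When this fails, no estimator is consistent on the class.

**Sketch of the lower bounds.** There are two obstructions. The first is a periodic noise whose spectrum lies where two different filters have equal gain. It needs a long chain of states driven by one noise coordinate, so it dominates when $r$ is small. The second is a Gaussian noise that hides one long recursion in the delayed correlations between coordinates. It dominates when $r$ exceeds about $2d/3$.

**Main Result.** These two obstructions determine the threshold.

**Theorem 1 (Exact Window).** *Let $1\le r\le d$. A window $k$ identifies the class of systems satisfying Assumption 1 if and only if*
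$$k\ge k^*(d,r):=\max\{2(d-r)+3,\ d+2-\lfloor r/2\rfloor\}.$$
*For such $k$, the conclusion of Lemma 1 holds for every system in the class.*

The proof is in Appendix B. In terms of model validation, $k^*-1$ is the least number of residual lags for which at most one matrix $\Theta$ in the class can pass a whiteness test in the limit.

**Remark 1.** OLS has no such guarantee. Let $\xi_t=(g_t+g_{t-k})/\sqrt2$ with $g_t$ i.i.d. standard Gaussian. This noise is almost surely $k$-white. By the ergodic theorem, the OLS error tends to
$$\tfrac12\Psi(\Theta^{k-1}\Psi)^\top\Gamma^{-1},$$
where $\Gamma\succ0$ is the stationary state covariance. This limit is nonzero unless $\Theta^{k-1}=0$. For a scalar $\Theta=\alpha$ it equals $(1-\alpha^2)\alpha^{k-1}/(2+2\alpha^k)$. So OLS needs a window of order $\log T$ to reach error $T^{-1/2}$.

**A convex estimator.** Problem (2) is nonconvex, and the constant in Lemma 1 comes from compactness. A slightly longer window removes both drawbacks.

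The matrix $Q_k(\widetilde w)$ is quadratic in $\theta=\operatorname{vec}\widetilde\Theta$. The *relaxed estimator* replaces $\theta\theta^\top$ in (2) by a matrix variable $M\succeq\theta\theta^\top$ and returns the optimal $\theta$. This is a semidefinite program of size polynomial in $d$ and $k$.

An *annihilator of order $n$* is a real polynomial $\chi=\sum_{l=0}^n\chi_l\zeta^l$ with $\chi_0=1$, no zeros in $|\zeta|<1$, and $\sum_l\chi_l\Theta^{n-l}=0$. If $\rho(\Theta)\le1$, the reversed minimal polynomial is an annihilator of order $m$. Define
$$h_\chi(\eta)=\frac1{2\pi}\int_{-\pi}^{\pi}\log\Big(1+\frac{\eta}{|\chi(e^{i\omega})|^2}\Big)\,d\omega .$$

**Theorem 2 (Explicit Bound without Mixing).** *Suppose that Assumptions 1(a), 1(b) and 2 hold, with $\rho(\Theta)\le1$ and $\varepsilon\le1/3$. Let $\chi$ be any annihilator of order $n\le(k-1)/2$, and put $h=h_\chi(3kd\|\chi\|^2\varepsilon)$. If $h\le1/\overline t_c$, then both (2) and the relaxed estimator satisfy*
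$$\|\widehat\Theta-\Theta\|\le\frac{11\,\sigma^2\,\overline t_c^{\,1/2}}{\underline\sigma\,\beta}\,h .$$

The proof is in Appendix C. The estimator does not use $\chi$. The window $2d+1$ always suffices; it is less than $4k^*(d,r)$, and it is optimal for $r=1$.

If $\Theta$ is stable and $\chi$ is the reversed minimal polynomial, then $h_\chi(\eta)\le\eta/\min_{|\zeta|=1}|\chi|^2$, so the error is $\mathcal O(\varepsilon)$. If the largest Jordan block on the unit circle has size $J$, then $J$ is the largest multiplicity of a zero of $\chi$ on the circle. Rescaling the integral near each zero gives $h_\chi(\eta)\asymp\eta^{1/(2J)}$. The next result shows that this slower rate is intrinsic.

**Proposition 1 (Optimal Rate).** *Let $(\Theta,\Psi)$ be the companion form of a scalar autoregression $\chi y=\xi$, where $\chi_0=1$, $\deg\chi=d$, and $\chi$ has no zeros in $|\zeta|<1$. For every $k$ there is $c>0$ such that the following holds for all small $\varepsilon$. Some stable system $(\Theta',\Psi')$ with $\|\Theta'-\Theta\|\ge c\,h_\chi(\varepsilon)$ shares a trajectory with $(\Theta,\Psi)$, and both noises satisfy Assumption 2 for all large $T$.*

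**Remark 2.** With the minimal polynomial, the constant in Theorem 2 can be exponential in $m$. For a stable system, choose $b$ with $\rho(\Theta)^b\le1/(2m)$, and let $\chi=\prod_{i=1}^m(1-\lambda_i^b\zeta^b)$, where the $\lambda_i$ are the roots of the minimal polynomial. Then $1/4\le|\chi|^2\le e$ on the circle. So $h\le33kd\varepsilon$ at the window $k=2mb+1$, which is still independent of $T$.

The condition $\rho(\Theta)\le1$ cannot be dropped. If $z_t=\alpha z_{t-1}+\xi_t$ with i.i.d. noise and $0<\alpha<1$, then $z_t-\alpha^{-1}z_{t-1}$ is also white at every lag.

Statistical rates follow by bounding $\varepsilon$.

**Corollary 1 (Heavy Tails with Delayed Correlation).** *Suppose that Assumption 1 holds and $k\ge k^*(d,r)$. For $t\ge0$, let $\xi_t=\sum_{i\ge0}c_ig_{t-i}$ with $\sum_i\|c_i\|<\infty$. Here $\{g_t\}_{t\in\mathbb Z}$ are i.i.d. and centered, with identity covariance and a finite $p$th moment, $p>2$. Suppose that $\xi_t$ has identity covariance and zero autocovariance at lags $1,\dots,k-1$. Put $\varrho=\min(p/2,2)$.*

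*There is a constant $C'$, independent of $T$ and $\delta$, such that (2) with $\varepsilon=C'\delta^{-1/\varrho}T^{-1+1/\varrho}$ has error at most $C\varepsilon$ with probability at least $1-\delta$, provided $\varepsilon\le1/C$.*

The proof is in Appendix D. The rate is $T^{-1/2}$ for $p\ge4$ and $T^{-1+2/p}$ for $p<4$. Both are faster than the rate $T^{-1/2+1/p}$ that Yang and Shin prove for i.i.d. noise, and the corollary covers the noise of Remark 1. We do not claim that the exponent is optimal for $p<4$.

## 5 Special Case: ARX Model

Consider
$$y_t=\sum_{i=1}^q(A_iy_{t-i}+B_iu_{t-i})+Fw_t,\qquad u_t=Gv_t,\tag{4}$$
with $y_t\in\mathbb R^{d_y}$ and $u_t\in\mathbb R^{d_u}$. We allow $d_u=0$. Stacking the last $q$ outputs and inputs gives (1), with $\xi_t=(w_t,v_t)$, $r=d_y+d_u$ and $d=qr$.

**Assumption 3.** $F$ and $G$ are invertible, and $\det(I-\sum_iA_i\zeta^i)\neq0$ for $|\zeta|\le1$.

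**Theorem 3.** *Let $k^*_{\rm ARX}$ be the smallest window that identifies the models (4) satisfying Assumption 3.*

- *(a) If $d_y+d_u\le2$, then $k^*_{\rm ARX}=2q+1$.*
- *(b) If $d_u=0$ and $d_y\ge3$, then $k^*_{\rm ARX}=\lfloor q(d_y+3)/2\rfloor+1$.*
- *(c) If $d_u\ge1$, then $k^*_{\rm ARX}$ is at least its value for $d_u=0$ and at most $\lfloor q(d_y+4)/2\rfloor+1$.*

*The conclusion of Lemma 1 holds at each of these sufficient windows.*

The proof is in Appendix E. The window must grow with the product of the order and the output dimension, but it is bounded independently of the number of inputs. The input also needs to be white only on this window, so it may have a fixed period.

## 6 Conclusion

A window determined by $d$ and $r$ suffices to identify a stable system, and we found its exact length. The mixing time in the reduction of Yang and Shin is thus a requirement of OLS, and constraining the residuals removes it.

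Three questions remain open. We do not know whether a polynomial-time estimator works at $k^*(d,r)$ for every $r>1$. Theorem 3(c) leaves a gap of at most $q$ lags. Finally, our thresholds are worst cases over a class, and the counterexamples need not be well conditioned, so the exact window of an individual system is still unknown.

## A Proof of Lemma 1

We first prove an exact statement for stationary processes. The case $\lambda>0$ describes a competing model $\Theta-\lambda D$, and the case $\lambda=0$ describes its linearization.

**Proposition 2.** *Assume the hypotheses of Lemma 1 on $(\Theta,\Psi,k)$. Let $\{z_t\}_{t\in\mathbb Z}$ be stationary with finite second moments, and let $D\in\mathbb R^{d\times d}$. Put $w_t=z_t-\Theta z_{t-1}$ and $x_t=Dz_{t-1}$. Suppose that for $|j|<k$,*
$$\mathbb E[w_tw_{t-j}^\top]=\mathbf 1_{j=0}\,\Sigma,\tag{5}$$
$$\mathbb E[x_tw_{t-j}^\top+w_tx_{t-j}^\top+\lambda x_tx_{t-j}^\top]=\mathbf 1_{j=0}\,V,\tag{6}$$
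*where $\lambda\ge0$ and $\operatorname{tr}V\le0$. Then $D=0$.*

Sections A.1–A.4 prove this proposition. They use the series
$$H=\sum_{j\ge1}D\Theta^{j-1}\zeta^j,\qquad W=H\Sigma+\Sigma H^*+\lambda H\Sigma H^*-V,$$
which converge on the unit circle.

### A.1 Relations between residuals

Let $\mathcal R_n$ be the space of row polynomials $a=\sum_{l=0}^na_l\zeta^l$ with $\sum_la_lD\Theta^{n-l}=0$. For $a\in\mathcal R_n$ and $j>n$,
$$[aH]_j=\Big(\sum_la_lD\Theta^{n-l}\Big)\Theta^{j-n-1}=0 .$$
So $aH$ is a polynomial of degree at most $n$. Iterating the recursion for $z$ gives
$$x_{t-l}=\sum_{j=1}^{n-l}D\Theta^{j-1}w_{t-l-j}+D\Theta^{n-l}z_{t-n-1},$$
and hence $ax=(aH)w$.

Take $a\in\mathcal R_n$, $a'\in\mathcal R_{n'}$ and $n-k<j<k-n'$. Consider
$$\mathbb E\big[(ax)_t(a'w)_{t-j}+(aw)_t(a'x)_{t-j}+\lambda(ax)_t(a'x)_{t-j}\big].$$
All lags in this expression lie in $[j-n,\,j+n']\subset(-k,k)$. By (6) it equals $[aVa'^*]_j$. After substituting $ax=(aH)w$ and $a'x=(a'H)w$, the lags lie in the same range, and by (5) it equals $[a(W+V)a'^*]_j$. Therefore
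$$[aWa'^*]_j=0\qquad\text{for }n-k<j<k-n'.\tag{7}$$
The exponents of $aWa'^*$ lie in $[-n',n]$. So (7) covers all but at most $2(n+n'+1-k)_+$ of them.

### A.2 A basis of relations

Let $\mathcal S_j$ be the span of the rows of $D,D\Theta,\dots,D\Theta^{j-1}$, with $\mathcal S_0=\{0\}$. Put
$$\mathcal V_j=\{a(0):a\in\mathcal R_j\}=\{v:vD\Theta^j\in\mathcal S_j\}.$$
These spaces increase with $j$, and $\mathcal V_m$ is the whole space. The codimension of $\mathcal V_j$ is $\dim\mathcal S_{j+1}-\dim\mathcal S_j$.

Choose a basis adapted to this flag. It gives integers $0\le\nu_i\le m$ and relations $a^i\in\mathcal R_{\nu_i}$, for $i=1,\dots,d$. The vectors $a^i(0)$ are independent, and $\#\{i:\nu_i>j\}=\operatorname{codim}\mathcal V_j$. Summing over $j$ gives
$$\dim\mathcal S_s=\sum_i\min(\nu_i,s),\qquad \dim\mathcal U=d-\sum_i\nu_i,$$
where $\mathcal U=\bigcap_{j\ge0}\ker D\Theta^j$. The matrix $P$ with rows $a^i$ has $\det P(0)\ne0$, so it is invertible at all but finitely many points.

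### A.3 The dimension count

Fix $s\ge1$ and let $\mathcal K=\{a\in\mathcal R_{s-1}:Wa^*=0\}$. We have $\dim\mathcal R_{s-1}=ds-\dim\mathcal S_s$. The equation $Wa^*=0$ is equivalent to $a^iWa^*=0$ for all $i$. By (7), the $i$th of these imposes at most $2(\nu_i+s-k)_+$ linear conditions. Thus
$$\dim\mathcal K\ge ds-\sum_i\min(\nu_i,s)-2\sum_i(\nu_i+s-k)_+ .$$

For an upper bound, take $a\in\mathcal K$ and put $b=a+\lambda aH$. This polynomial has degree less than $s$, and the map $a\mapsto b$ is injective because $H(0)=0$. We have
$$0=Wa^*=H\Sigma b^*+\Sigma(aH)^*-Va^* .$$
The last two terms have no positive powers of $\zeta$. Reading off the positive powers gives
$$\sum_{l<s}\Theta^l\Sigma b_l^\top\in\mathcal U .$$
The map $b\mapsto\sum_{l<s}\Theta^l\Sigma b_l^\top$ has rank $r_s$ on a space of dimension $ds$. Hence $\dim\mathcal K\le ds-r_s+d-\sum_i\nu_i$. Combining the two bounds,
$$\sum_i\big[(\nu_i-s)_+-2(\nu_i+s-k)_+\big]\le d-r_s.\tag{8}$$

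### A.4 Excluding long relations

Let $\nu=\max_i\nu_i$. Suppose that $\nu\ge k/2$, and take $s$ from (3). Both entries of the minimum in (3) are positive, and adding them gives $k>2s$. So the terms of (8) with $\nu_i\le s$ vanish.

Each other term equals $\min\{\nu_i-s,\ 2k-3s-\nu_i\}$, which is positive because $s<\nu_i\le\nu$. The term with $\nu_i=\nu$ alone exceeds $d-r_s$. This contradicts (8).

Hence $2\nu<k$. Now (7) gives $PWP^*=0$, so $W=0$. If $\lambda>0$, the constant coefficient gives
$$\lambda\sum_{j\ge0}\|D\Theta^j\Psi\|_F^2=\operatorname{tr}V\le0 .$$
If $\lambda=0$, the positive coefficients give $D\Theta^j\Sigma=0$ for all $j\ge0$. In both cases $D\mathcal C_{\overline t_c}=0$, so $D=0$. This proves Proposition 2.

### A.5 Final bound

Suppose that Lemma 1 fails. Then for each integer $n$ there are a horizon $T_n$, a noise sequence and a solution $(\widehat\Theta_n,\widehat S_n)$ with
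$$\varepsilon_n\le1/n,\qquad \max_t\|\xi_t\|^2\le T_n/n,\qquad \lambda_n:=\|\Theta-\widehat\Theta_n\|>n\varepsilon_n .$$
Put $D_n=(\Theta-\widehat\Theta_n)/\lambda_n$ and $c=\sum_j\|\Theta^j\Psi\|$. Young's inequality gives
$$\max_t\|z_t\|^2\le c^2T_n/n,\qquad \sum_t\|z_t\|^2\le c^2(2r+1)T_n .$$

Pass to a subsequence along which $D_n\to D$, $\lambda_n\to\lambda\in[0,\infty]$, and $T_n^{-1}\sum_{t=1}^{T_n}z_{t-i}z_{t-j}^\top$ converges for all $i,j\ge0$. Increasing both $i$ and $j$ by one changes this average by at most $2c^2/n$. So the limits form a positive semidefinite block Toeplitz array. They are therefore the covariances of a stationary Gaussian process, which satisfies (5) by Assumption 2.

In the $n$th instance the residual is $w_t+\lambda_nx_t$, with $w_t=\Psi\xi_t$ and $x_t=D_nz_{t-1}$. Subtract the constraint for $(\Theta,\Sigma)$ from the constraint for $(\widehat\Theta_n,\widehat S_n)$, and divide by $\lambda_n$. For $0\le j<k$ this gives
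$$\Big\|\frac1{T_n}\sum_{t=1}^{T_n}\big(x_tw_{t-j}^\top+w_tx_{t-j}^\top+\lambda_nx_tx_{t-j}^\top\big)-\mathbf 1_{j=0}V_n\Big\|\le\frac{2\sigma^2}{n},$$
where $V_n=(\widehat S_n-\Sigma)/\lambda_n$ has $\operatorname{tr}V_n\le0$.

If $\lambda<\infty$, then $V_n$ converges and the limit process satisfies (6). Negative $j$ follow by transposition. If $\lambda=\infty$, divide by $\lambda_n$ and take the trace at $j=0$. This gives $\mathbb E\|x_t\|^2=0$ in the limit, so (6) holds with $\lambda$ and $V$ replaced by zero.

In both cases Proposition 2 gives $D=0$, which contradicts $\|D\|=1$. ∎

## B Proof of Theorem 1

### B.1 Sufficiency

Let $k\ge k^*(d,r)$ and $k/2\le\nu\le d$. Then
$$\nu-1>d-r,\qquad 2k-3-\nu\ge d+1-2\lfloor r/2\rfloor>d-r .$$
So (3) holds with $s=1$, and Lemma 1 applies.

For a $k$-white noise, $T^{-1}\sum_{t\le T}\|\xi_t\|^2$ converges, so $\max_{t\le T}\|\xi_t\|^2/T\to0$. Suppose that two systems satisfying (3) share a trajectory with $k$-white noises. Choose positive tolerances $\tau_T\to0$ that are large enough for both. By Lemma 1, the same estimates converge to both matrices, which must be equal.

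A $k$-white noise is also white on every shorter window. For necessity it therefore suffices to give counterexamples at $k=2(d-r)+2$ and, when $r\ge2$, at $k=d+1-\lfloor r/2\rfloor$. For $r=1$ the first term of $k^*$ is the maximum.

### B.2 The periodic obstruction

Fix $n\ge1$. Let $y_t=(-1)^i\sqrt{2n}$ when $t=2ni\ge0$, and $y_t=0$ otherwise. Put
$$\xi_t=y_t,\qquad \xi'_t=(2y_t-y_{t-n})/\sqrt5 .$$
Both sequences have mean square one, and $\xi$ is $2n$-white. The sequence $\xi'$ is supported on multiples of $n$, where it repeats a multiple of the pattern $(2,-1,-2,1)$. Its products at lag $n$ cancel, so it is also $2n$-white.

Thus $y$ is generated both by $y_t=\xi_t$ and by
$$y_t=\tfrac12y_{t-n}+\tfrac{\sqrt5}2\xi'_t .$$
Both systems are stable and controllable in the state $(y_t,\dots,y_{t-n+1})$. Take $n=d-r+1$, and append $r-1$ states equal to new i.i.d. standard Gaussian noise coordinates. Both enlarged noises are almost surely $2n$-white, and $2n=2(d-r)+2$.

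### B.3 The Gaussian obstruction

**Lemma 2.** *Let $r\ge2$, $s\ge1$ and $k\le d$. Let $f_0,\dots,f_r$ be real polynomials of degree at most $d$ such that*

- *(i) $f_2,\dots,f_r$ contain no power $\zeta^j$ with $d-k<j<k$;*
- *(ii) the polynomials $\zeta^if_j$, for $0\le i<s$ and $0\le j\le r$, are linearly independent.*

*Then two systems satisfying Assumption 1, with $r_s=sr$, share a trajectory with $k$-white noises. They are related by $\Theta'=\Theta-\Psi K\neq\Theta$ and $\Psi'=\Psi M^{-1}$, for some matrix $K$ and some invertible $M$.*

*Proof.* **Choice of $f_0$ and $f_1$.** Condition (ii) says that some minor is nonzero, so it holds for a dense set of pairs $(f_0,f_1)$. We may therefore take this pair as close as we like to $(1,(2-\zeta^d)/\sqrt5)$, and rescale so that $f_0(0)=1$. Then $f_0$ and $f_1$ are coprime, neither vanishes in $|\zeta|\le1$, and $\deg f_1=d$.

Given even trigonometric polynomials $g_0,g_1$, we seek an even trigonometric polynomial $\phi>0$ with
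$$\big[\,|f_i|^2\phi+g_i\big]_j=\mathbf 1_{j=0},\qquad i=0,1,\quad 0\le j<k.\tag{9}$$
Write $\phi$ as $1$ plus a linear combination of the $2k$ functions $|f_i|^2\cos j\omega$. Then (9) is a linear system whose matrix is the Gram matrix of these functions.

At the base pair, $|f_0|^2=1$ and $|f_1|^2=1-\frac45\cos d\omega$. Since $k\le d$, the $2k$ functions are independent there, and $\phi=1$ solves (9) for $g_0=g_1=0$. By continuity, a positive solution exists whenever the pair is close to the base pair and $g_0,g_1$ are uniformly small. Fix such a pair.

**The two noises.** For each $j\ge2$ there are Laurent polynomials $v_j,v'_j$, with no exponents in $(-k,k)$, such that
$$f_0v'_j-f_1v_j=f_j .$$
To see this, use (i) to split $f_j$ into a part in $\zeta^k\mathbb R[\zeta]$ and a part in $\zeta^{d-k}\mathbb R[\zeta^{-1}]$. For the first part, Bézout's identity for $f_0,f_1$ gives a solution in $\zeta^k\mathbb R[\zeta]$. For the second, $\zeta^{-d}f_0$ and $\zeta^{-d}f_1$ are coprime in $\mathbb R[\zeta^{-1}]$, because $f_0,f_1$ are coprime and $\deg f_1=d$. This gives a solution in $\zeta^{-k}\mathbb R[\zeta^{-1}]$.

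Multiply $f_j,v_j,v'_j$, for $j\ge2$, by a small constant. Then (9) has a positive solution $\phi$ for $g_0=\sum_j|v_j|^2$ and $g_1=\sum_j|v'_j|^2$.

Let $x$ be a centered stationary Gaussian process with autocovariances $[\phi]_j$. Let $\xi^2,\dots,\xi^r$ be standard Gaussian white noises, independent of each other and of $x$. Define
$$\xi^1=f_0x+\sum_{j\ge2}v_j\xi^j,\qquad \xi'^1=f_1x+\sum_{j\ge2}v'_j\xi^j .$$
Put $\xi=(\xi^1,\xi^2,\dots,\xi^r)$ and $\xi'=(\xi'^1,\xi^2,\dots,\xi^r)$. By (9) and the supports of $v_j,v'_j$, both processes have autocovariance $\mathbf 1_{j=0}I$ for $|j|<k$. They are ergodic, hence almost surely $k$-white. Moreover,
$$f_0\,\xi'^1=\sum_{j=1}^rf_j\,\xi^j.\tag{10}$$

**The two systems.** Let $\Theta$ have first column $-([f_0]_1,\dots,[f_0]_d)^\top$, ones on the superdiagonal, and zeros elsewhere. Let $\mathbf e_j$ denote the coordinate vectors. Then
$$\det(I-\zeta\Theta)=f_0,\qquad \mathbf e_1^\top(I-\zeta\Theta)^{-1}=[1\ \ \zeta\ \cdots\ \zeta^{d-1}]/f_0 .$$
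Let the $j$th column of $\Psi$ hold the coefficients of $(f_j-f_j(0)f_0)/\zeta$. This gives
$$f_j/f_0=f_j(0)+\zeta\,\mathbf e_1^\top(I-\zeta\Theta)^{-1}\Psi\mathbf e_j.\tag{11}$$

Suppose that $\sum_{l<s}\Theta^{s-1-l}\Psi c_l=0$. By (11), $[f_1\ \cdots\ f_r]\sum_lc_l\zeta^l$ is $f_0$ times a polynomial of degree less than $s$. Condition (ii) forces every $c_l=0$, so $r_s=sr$. The same argument, with $d$ in place of $s$ and only the first column of $\Psi$, proves controllability. Indeed, $f_1$ has degree $d$ and is coprime to $f_0$.

Let $M$ be the $r\times r$ identity matrix with its first row replaced by $[f_1(0)\ \cdots\ f_r(0)]$. By (10) and (11), the stationary solution of $z_t=\Theta z_{t-1}+\Psi\xi_t$ satisfies
$$\xi'_t=M\xi_t+\mathbf e_1(\mathbf e_1^\top z_{t-1}).\tag{12}$$
Hence $z_t=\Theta'z_{t-1}+\Psi'\xi'_t$, where $\Psi'=\Psi M^{-1}$ and $\Theta'=\Theta-(\Psi'\mathbf e_1)\mathbf e_1^\top$. Such a change preserves every $r_s$. The matrix determinant lemma and (11) give $\det(I-\zeta\Theta')=f_1/f_1(0)$. So $\Theta'$ is stable and differs from $\Theta$.

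Finally, start $z$ from rest and redefine $\xi'$ by (12). This changes $\xi'$ by an exponentially decaying sequence, so it remains $k$-white. ∎

To finish Theorem 1, take $s=1$ and $k=d+1-\lfloor r/2\rfloor\le d$. There are $2\lfloor r/2\rfloor\ge r-1$ exponents in $[0,d]$ outside $(d-k,k)$. Let $f_2,\dots,f_r$ be distinct monomials with such exponents. Let $f_0,f_1$ be two other monomials of degree at most $d$, which exist because $r\le d$. Lemma 2 gives the second counterexample. ∎

## C Proofs of Theorem 2 and Proposition 1

For $\eta>0$, the Fejér–Riesz theorem gives a real polynomial $\chi_\eta$ of degree at most $\deg\chi$, with no zeros in $|\zeta|\le1$, such that
$$\chi_\eta\chi_\eta^*=\chi\chi^*+\eta,\qquad \chi_\eta(0)>0 .$$
Jensen's formula, applied to $\chi$ and $\chi_\eta$, gives $\chi_\eta(0)^2=e^{h_\chi(\eta)}$. In Sections C.1–C.3 we take $\eta=3kd\|\chi\|^2\varepsilon$, so that $h=h_\chi(\eta)$.

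### C.1 Removing the state

Let $(\theta,M,S)$ solve the relaxed problem. Let $\widetilde\Theta$ be a Gaussian random matrix whose vectorization has mean $\theta$ and second moment $M$. For (2), let $\widetilde\Theta=\widehat\Theta$ and $S=\widehat S$. Below, $\mathbb E$ averages over $\widetilde\Theta$ only. In both cases,
$$\mathbb E\widetilde\Theta=\widehat\Theta,\qquad\|\mathbb EQ_k(\widetilde w)-I\otimes S\|\le\sigma^2\varepsilon,\qquad S\succeq0,\qquad\operatorname{tr}S\le\sigma^2 .$$

The residual is $\widetilde w=g\xi$, where
$$g=\Psi+\sum_{j\ge1}(\Theta-\widetilde\Theta)\Theta^{j-1}\Psi\,\zeta^j .$$
Since $\chi$ is an annihilator, $N=\chi g$ is a polynomial of degree at most $n$. Put $v=\chi\widetilde w=N\xi$ and $B_j=\mathbb E\,T^{-1}\sum_{t=1}^Tv_tv_{t-j}^\top$.

For $0\le j\le n$, both expressions for $v_t$ and $v_{t-j}$ involve only the times $t,\dots,t-2n$, which fit in the window. The first expression gives the first bound below. The second expression, with Assumption 2 and Cauchy–Schwarz, gives the second:
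$$\|B_j-[\chi\chi^*]_jS\|\le\sigma^2\|\chi\|^2\varepsilon,\qquad \|B_j-[\mathbb ENN^*]_j\|\le\varepsilon\,\|[\mathbb ENN^*]_0\| .$$
At $j=0$ these yield
$$\|[\mathbb ENN^*]_0\|\le\frac{1+\varepsilon}{1-\varepsilon}\sigma^2\|\chi\|^2\le2\sigma^2\|\chi\|^2 .$$
So each of the at most $k$ coefficients of $R=\mathbb ENN^*-\chi\chi^*S$ has norm at most $3\sigma^2\|\chi\|^2\varepsilon$. On the unit circle,
$$\|R\|\le\sigma^2\eta/d.\tag{13}$$

### C.2 A nearly constant filter

Let $f=N/\chi_\eta=\sum_{j\ge0}f_j\zeta^j$, so that $f_0=e^{-h/2}\Psi$. By (13) and $\operatorname{tr}S\le\sigma^2$, we have $\mathbb E\|f\|_F^2\le\sigma^2$ on the circle. Parseval's identity gives
$$\sum_{j\ge1}\mathbb E\|f_j\|_F^2\le\sigma^2(1-e^{-h})\le\sigma^2h.\tag{14}$$
Also, on the circle,
$$\|\mathbb Eff^*-S\|=\frac{\|R-\eta S\|}{|\chi|^2+\eta}\le\frac{2\sigma^2\eta}{|\chi|^2+\eta}\le2\sigma^2\log\Big(1+\frac\eta{|\chi|^2}\Big).$$
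Hence, for $j\ge1$, the coefficient
$$[\mathbb Eff^*]_j=\mathbb Ef_j\,f_0^\top+\sum_{i\ge1}\mathbb Ef_{i+j}f_i^\top$$
has norm at most $2\sigma^2h$. By (14), the sum has norm at most $\sigma^2h$. Therefore
$$\|\mathbb Ef_j\,\Psi^\top\|\le3\sigma^2he^{h/2}\qquad(j\ge1).\tag{15}$$

### C.3 Final bound

Let $\mu=\chi_\eta/\chi=\sum_j\mu_j\zeta^j$, so that $g=\mu f$. Neither polynomial vanishes in the open disk. Expanding the logarithm of each linear factor gives
$$\log\mu=h/2+\sum_{j\ge1}\psi_j\zeta^j,$$
where the $\psi_j$ are Fourier coefficients of the nonnegative function $\log(1+\eta/|\chi|^2)$. In particular $|\psi_j|\le h$. Differentiating gives $j\mu_j=\sum_{i=1}^ji\psi_i\mu_{j-i}$. Thus, for $j\ge1$,
$$|\mu_j|\le h\sum_{i<j}|\mu_i|,\qquad\sum_{i<j}|\mu_i|\le e^{h/2}(1+h)^{j-1}.$$

The $j$th coefficient of $\mathbb Eg\,\Psi^\top$ is
$$(\Theta-\widehat\Theta)\Theta^{j-1}\Sigma=\mu_je^{-h/2}\Sigma+\sum_{i<j}\mu_i\,\mathbb Ef_{j-i}\Psi^\top .$$
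By (15), its norm is at most $4\sigma^2he^{jh}$. This is at most $11\sigma^2h$ for $1\le j\le\overline t_c$. Since $\Sigma^2\succeq\underline\sigma^2\Sigma$,
$$\sum_{j<\overline t_c}\Theta^j\Sigma^2(\Theta^j)^\top\succeq\underline\sigma^2\beta^2I .$$
Thus $\underline\sigma\beta\|\widehat\Theta-\Theta\|\le11\sigma^2\overline t_c^{\,1/2}h$. ∎

### C.4 Proof of Proposition 1

Choose $b\ge k$ so that no zero of $\chi$ satisfies $\zeta^b=-1$. A large power of two works, because each zero excludes at most one such power. Then $\chi$ acts invertibly on sequences with $x_{t+b}=-x_t$.

Let $x_t=(-1)^i\sqrt b$ at $t=bi$, and $x_t=0$ elsewhere. Let $y$ be the solution of $\chi y=x$ with $y_{t+b}=-y_t$. Reset $y_t$ to zero for $t<0$, and let $\gamma_j$ be the limits of its sample autocovariances.

The noise $\xi=\chi y$ differs from $x$ at finitely many nonnegative times, so it is $k$-white. Since $\chi_\eta\chi_\eta^*=\chi\chi^*+\eta$, the noise $\xi'=\chi_\eta y$ has limiting autocovariances $\mathbf 1_{j=0}+\eta\gamma_j$ for $|j|<k$. With $\eta=\varepsilon/(2k\gamma_0)$, both noises satisfy Assumption 2 for large $T$.

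Let $\Theta'$ be the companion matrix of $\chi_\eta/\chi_\eta(0)$, and let $\Psi'=\Psi/\chi_\eta(0)$. This stable system generates $y$ from $\xi'$. Comparing the coefficients of $\zeta^d$ in the factorization shows that the top coefficient of $\chi_\eta/\chi_\eta(0)$ is $\chi_de^{-h_\chi(\eta)}$. Hence
$$\|\Theta'-\Theta\|\ge|\chi_d|\big(1-e^{-h_\chi(\eta)}\big).$$
The function $h_\chi$ is increasing and concave, and it tends to zero at zero. So $h_\chi(\eta)\ge\min(1,\eta/\varepsilon)\,h_\chi(\varepsilon)$, which proves the claim. ∎

## D Proof of Corollary 1

First extend $\xi$ to a stationary sequence on $\mathbb Z$. Block $(a,b)$ of $Q_k(\xi)-I$ is then
$$\sum_{i,j\ge0}c_i\Big[\frac1T\sum_{t=1}^T\big(g_{t-a-i}\,g_{t-b-j}^\top-\mathbf 1_{a+i=b+j}I\big)\Big]c_j^\top .$$
The entries of the inner summands are martingale differences in $t$, uniformly bounded in $L^\varrho$.

The inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum_tX_t|^\varrho\le2\sum_t\mathbb E|X_t|^\varrho$ for martingale differences and $1\le\varrho\le2$. With Minkowski's inequality, it bounds the $L^\varrho$ norm of $Q_k(\xi)-I$ by $\mathcal O(T^{-1+1/\varrho})$. Zero padding changes fewer than $k$ summands and adds $\mathcal O(1/T)$.

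We also have $\mathbb E\max_{t\le T}\|\xi_t\|^{2\varrho}\le(T+1)\mathbb E\|\xi_0\|^{2\varrho}$. By Markov's inequality, for $C'$ large enough, both $\|Q_k(\xi)-I\|$ and $\max_t\|\xi_t\|^2/T$ are at most $\varepsilon$ with probability at least $1-\delta$. Theorem 1 completes the proof. ∎

## E Proof of Theorem 3

### E.1 Upper bounds

Starting from rest, the first $q$ noise vectors and the first $q$ input-output pairs determine each other through (4). So $\mathcal C_q$ is invertible and $r_s=sr$ for $s\le q$, as Yang and Shin (2026) also show.

The matrix $\Theta$ is block triangular. One diagonal block is stable of size $qd_y$, and the other is nilpotent of index $q$. Thus Assumption 1 holds and $m\le q(d_y+1)$. When $d_u=0$, we have $m\le qd_y$.

The windows in (b) and (c) satisfy $k>2q$ and $2k>3q+m$. So (3) holds with $s=q$.

For (a), let $k=2q+1$. If $r=1$, condition (3) is vacuous. If $r=2$ and $q<\nu\le2q$, take $s=k-\nu\in[1,q]$. Both entries of the minimum in (3) then equal $2q+1-2s$, which exceeds $d-r_s=2q-2s$.

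In every case Lemma 1 applies, and identification follows as in Section B.1.

### E.2 Lower bounds

Section B.2 with $n=q$, extended by independent Gaussian outputs or inputs, shows that the window $2q$ fails. This proves (a). Appending independent Gaussian inputs with $B_i=0$ to the counterexamples for $d_u=0$ proves the lower bound in (c).

For (b), let $r=d_y\ge3$, $d=qr$, $s=q$ and $k=\lfloor q(r+3)/2\rfloor\le d$. We construct the polynomials required by Lemma 2.

**Odd $r$.** The interval $(d-k,k)$ contains exactly two multiples of $q$. Use the monomials $1,\zeta^q,\dots,\zeta^{rq}$, and assign those two exponents to $f_0$ and $f_1$. Conditions (i) and (ii) are immediate.

**Even $r$.** Put $c=d/2$ and $b=\lfloor3q/2\rfloor$, so that $(d-k,k)=(c-b,c+b)$. Take
$$f_0=\zeta^{c-b+q},\qquad f_1=\zeta^{c-b+2q},\qquad f_2=\zeta^{c-b}+\zeta^{c-b+3q}.$$
Let $f_3,\dots,f_r$ be the $r-2$ monomials $\zeta^{jq}$ with $0\le j\le r$ and $|jq-c|\ge2q$. Since $q\le b\le3q/2$ and $c\ge2q$, all exponents lie in $[0,d]$ and (i) holds.

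The shifts of $f_3,\dots,f_r$ are all the monomials of degree less than $d+q$ with exponent outside $\mathcal I=[c-q,c+2q)$. Modulo their span, each shift of $f_0$, $f_1$ or $f_2$ is a single monomial with exponent in $\mathcal I$. These $3q$ exponents are congruent modulo $3q$ to $c-b+i$ for $0\le i<3q$, so they are distinct. This proves (ii).

**Companion form.** Lemma 2 now gives two systems with $\mathcal C_q$ invertible. Write $\Theta^q\Psi=\sum_{i=1}^q\Theta^{q-i}\Psi A_i$. The block companion pair with coefficients $A_i$ and $F=I$ satisfies the same identity, and its $q$-step controllability matrix is also invertible. The map between the two controllability bases therefore carries $(\Theta,\Psi)$ to this pair.

In the new coordinates, $(\Theta-\Psi K,\Psi M^{-1})$ differs from $(\Theta,\Psi)$ only in the first block row. So both systems have the form (4), and the window $k$ fails. ∎
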